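# How Often Does SARSA Chatter? Stable Policies under State Aggregation in Random Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning algorithm which approximates its value function may have no policy on which it can settle. This behaviour, known as chattering, is understood mainly through specially constructed examples. We ask how likely it is in a typical environment. Our setting is $\epsilon$-greedy SARSA with state aggregation on the GARNET problem, with Gaussian rewards, $S$ states and $X\to\infty$ cells, where $X$ may grow as a small power of $S$. Call a policy stable if it is greedy for its own value estimate. We will: (a) determine the overlap between the visit frequencies of every pair of policies; (b) prove that the number of stable policies converges to a Poisson variable with a random, log-normal mean, whose law is explicit and does not depend on the discount factor; (c) compute how many cells approximate policy iteration keeps changing, and how much reward this costs; and (d) show that the same law holds when the cells are adapted by the PASA algorithm. The limiting probability that no stable policy exists always exceeds $1/e$. With two actions and deterministic transitions it *increases* with the exploration rate, from $0.368$ to $0.475$.

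## 1. Introduction

Under state aggregation, SARSA learns one value for each cell and action. That value is an average over the states in the cell, weighted by how often the agent visits them. A change of policy alters the weights, which alters the values, which may alter the policy again. Gordon (1996) showed that this loop need never close.

Barker and Ras (2017) compared SARSA with fixed cells against SARSA with cells adapted to visit frequencies by their PASA algorithm. One of their test beds is the GARNET problem, in which transitions and rewards are drawn at random. They attribute part of the weakness of fixed cells to chattering, and report that good policies are found and then lost. Their theorems, however, concern one policy held fixed. This leaves a natural question: *in a randomly drawn environment, how many policies are there on which SARSA could settle?*

We will show that, when the cells are large and numerous, this number $N$ satisfies
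$$\Pr(N=j)\to \mathrm E\left[e^{-\Lambda}\frac{\Lambda^j}{j!}\right],\qquad \ln\Lambda\sim\mathcal N\left(-\tfrac v2,\,v\right),$$
where $v>0$ is determined by a scalar fixed point equation. The architecture represents exponentially many policies, but the limiting number of stable ones has mean one. In more than a third of environments there is none.

### 1.1 Article overview

Section 2 defines stable policies and relates them to chattering. In Section 3.1 we estimate the visit frequencies of all policies at once. This reduces our question to counting the fixed points of a Gaussian field, which we do in Section 3.2. The main result, Theorem 7, follows in Section 3.3.

Section 3.4 measures the size and cost of the oscillation. Section 3.5 treats two-action environments and PASA. One proof is deferred to the appendix.

### 1.2 Related works

Examples of policy oscillation appear in Gordon (1996), Bertsekas and Tsitsiklis (1996), de Farias and Van Roy (2000) and Young and Sutton (2020). Sutton (1999) asked for a theory of chattering. It is now known that the weights approach a bounded region (Gordon, 2001; Zhang et al., 2023), and that they converge if the policy depends on them smoothly and weakly enough (Perkins and Precup, 2002; Melo et al., 2008).

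The closest work is that of Gopalan and Thoppe (2022), who describe the possible limits of $\epsilon$-greedy methods by differential inclusions and report experiments on random environments. Schaul et al. (2022) measure rapid policy changes in deep agents. These works show what can happen, or what happened in particular trials. We know of no earlier result giving the probability that SARSA has no stable policy in a large random environment.

Our proofs borrow from three other areas.

* **Sparse random Markov chains.** Bordenave et al. (2018, 2019) describe the stationary distribution of a single such chain. We use their method of generating many walks together with the graph, and their use of neighbourhoods with at most one cycle. We need joint estimates for exponentially many chains on one graph.
* **Asymmetric neural networks.** Mean numbers of fixed points and cycles were computed by Gutfreund et al. (1988) and Hwang et al. (2019). Distance recursions like ours go back to Amari (1974) and Derrida and Pomeau (1986). We need the whole law of the number of fixed points, and the mean does not determine it. For games with independent payoffs the corresponding law is Poisson with mean one (Powers, 1990).
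* **Spin glasses.** Log-normal partition functions were found by Aizenman et al. (1987). The idea of revealing Gaussian disorder along a Brownian motion is due to Comets and Neveu (1995). Section 3.4 uses Gaussian conditioning in the manner of Bolthausen (2014).

### 1.3 Formal framework

There are $S$ states and $A\ge2$ actions, and we write $[A]=\{1,\dots,A\}$. The states are divided, before the environment is drawn, into cells $\mathcal X_1,\dots,\mathcal X_X$ of equal size.

Fix a probability vector $w=(w_1,\dots,w_b)$. For every state $s$, action $a$ and $j\le b$, draw a state $f(s,a,j)$ uniformly and independently, and put
$$P(s'|s,a)=\sum_{j}w_jI_{\{f(s,a,j)=s'\}}.$$
The rewards $R(s,a)$ are independent standard normal variables, drawn once and independently of $f$. This is a version of the GARNET model (Archibald et al., 1995). Taking $b=1$ gives the deterministic transitions tested by Barker and Ras, and $w=(1-\delta,\delta)$ gives an instance of their $\delta$-deterministic prior.

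A *rule* $\sigma$ assigns an action to each state. Its $\epsilon$-greedy policy is
$$\pi_\sigma(a|s)=\epsilon/A+(1-\epsilon)I_{\{a=\sigma(s)\}},$$
and $P_\sigma$ is the resulting transition matrix. A *cell rule* is a rule which is constant on cells, and we identify it with an element of $[A]^X$. We write $d(\sigma,\sigma')$ for the fraction of states on which two rules differ.

A rule is *regular* if $P_\sigma$ has a single recurrent class, which is aperiodic and meets every cell. Its stationary distribution is then denoted $\psi_\sigma$. We put $\langle x,y\rangle_k=\sum_{s\in\mathcal X_k}x(s)y(s)$, with norm $\|\cdot\|_k$.

The values $A$, $w$, $\epsilon\in(0,1)$ and the discount factor $\gamma\in[0,1)$ are fixed, and constants may depend on them. "With high probability" means with probability tending to one.

### 1.4 A motivating discussion

If the weights within each cell did not depend on the policy, SARSA would be solving an ordinary decision problem on $X$ states. Up to ties there would be exactly one stable policy (see Bertsekas, 2018).

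In a random environment the weights depend strongly on the policy. The frequency of a state is governed by the paths leading into it, and these paths pass through unrelated cells. The action which looks best in one cell is therefore a random function of the actions chosen in all the others.

Each of the $A^X$ cell rules is then stable with probability about $A^{-X}$. Independence would give a Poisson law. However, any two stable rules turn out to lie at a particular distance $d_*$, and each pair contributes the same correction factor $g$ to the moments. The $r$th factorial moment becomes $g^{\binom r2}$, which is the $r$th moment of a log-normal variable. These moments grow too quickly for the method of moments, so identifying the limit will take a further argument.

## 2. SARSA with state aggregation

### 2.1 The algorithm

SARSA stores a matrix $\theta\in\mathbb R^{X\times A}$ and follows $\pi_\sigma$, where $\sigma$ is a cell rule which is greedy for $\theta$. After observing $(s,a,s',a')$ with $s\in\mathcal X_k$ and $s'\in\mathcal X_{k'}$, it adds $\eta_t(R(s,a)+\gamma\theta_{k'a'}-\theta_{ka})$ to $\theta_{ka}$. We take the step sizes to be deterministic and non-increasing, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

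For a regular cell rule define
$$\bar R^\sigma_{ka}=\frac{\langle\psi_\sigma,R(\cdot,a)\rangle_k}{\psi_\sigma(\mathcal X_k)},\qquad \bar P^\sigma(k'|k,a)=\frac{\langle\psi_\sigma,P(\mathcal X_{k'}|\cdot,a)\rangle_k}{\psi_\sigma(\mathcal X_k)}.$$
If the policy is held at $\pi_\sigma$, then from any start the weights converge almost surely to the unique solution of
$$\theta^\sigma_{ka}=\bar R^\sigma_{ka}+\gamma\sum_{k',a'}\bar P^\sigma(k'|k,a)\,\pi_\sigma(a'|k')\,\theta^\sigma_{k'a'}.\tag{1}$$
This is Theorem 1 of Tsitsiklis and Van Roy (1997), applied to the recurrent class of the state-action chain.

### 2.2 Stable rules

**Definition 1.** A regular cell rule $\sigma$ is *stable* if $\theta^\sigma_{k\sigma_k}=\max_a\theta^\sigma_{ka}$ for every $k$. The number of stable rules is $N$.

**Lemma 2.** *Suppose that all cell rules are regular and $N=0$. Then, from any start, SARSA almost surely changes its policy infinitely often.*

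**Proof.** Fix a time $t_0$ and a cell rule $\sigma$. Using the same random numbers, run a copy of SARSA whose policy is frozen at $\pi_\sigma$ from time $t_0$. On the event that SARSA uses $\sigma$ at all times from $t_0$, the two runs coincide. The copy converges almost surely to $\theta^\sigma$, and the set of weights for which $\sigma$ is greedy is closed. Since $\sigma$ is not stable, the event is null. There are countably many pairs $(t_0,\sigma)$. ∎

## 3. Theoretical analysis

### 3.1 Visit frequencies of all policies

With $\omega=\sum_jw_j^2$ and $\beta=(1-\epsilon)^2$, define
$$\chi(d)=\omega\left(\frac{1-\beta}{A}+\beta(1-d)\right),\qquad \kappa=\frac{\omega\beta}{1-\chi(0)}.$$
Suppose two agents stand in the same uniformly chosen state, with rules at distance $d$. Then $\chi(d)$ is the probability that they choose the same pair $(a,j)$. We also define
$$\xi(d)=\frac{1-\chi(0)}{1-\chi(d)}=\frac1{1+\kappa d}=\sum_{m\ge0}\frac{\kappa^m}{(1+\kappa)^{m+1}}(1-d)^m.\tag{2}$$

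**Proposition 3.** *There exists $c=c(A,w,\epsilon)\in(0,1/25]$ with the following property. Let $S\to\infty$ with $1\le X\le S^c$, and let $\Sigma$ be a deterministic family of at most $S^{2X}$ rules. With high probability every $\sigma\in\Sigma$ is regular and has $\max_s\psi_\sigma(s)\le S^{-3/4}$. Moreover, for all $\sigma,\sigma'\in\Sigma$ and all $k,k',a$,*
$$\left|X^2\langle\psi_\sigma,P(\mathcal X_{k'}|\cdot,a)\rangle_k-1\right|\le S^{-1/4},\tag{3}$$
$$\left|SX\langle\psi_\sigma,\psi_{\sigma'}\rangle_k-\frac1{1-\chi(d(\sigma,\sigma'))}\right|\le S^{-1/4}.\tag{4}$$

The proof is in Appendix A. By (3), all policies induce nearly the same dynamics on the cells. By (4), they weight the states inside a cell differently: the cosine of the angle between two weightings is close to $\xi(d)$.

### 3.2 Fixed points of a Gaussian field

Let $Y,Y'$ be jointly Gaussian standard normal vectors in $\mathbb R^A$ with cross-covariance $\rho I$, and put $\Gamma(\rho)=\Pr(\arg\max Y=\arg\max Y')$. For $t,d\in[0,1]$ define
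$$\phi_t(d)=1-\Gamma(t\,\xi(d)),\qquad \phi=\phi_1.$$

**Lemma 4.** *Each $\phi_t$ is non-decreasing and concave, and $\phi_t(d)\ge c_1\sqrt d$ for a constant $c_1>0$. It has exactly one fixed point $d_t$ in $(0,1]$, which is non-increasing in $t$ and satisfies $\phi_t'(d_t)<1$. The function*
$$g(t)=\frac1{1-\phi_t'(d_t)}$$
*is continuous on $[0,1]$, with $g(0)=1<g(1)$.*

**Proof.** Expand the indicators $I_{\{\arg\max Y=a\}}$ in Hermite polynomials. This shows that $\Gamma$ is a power series with non-negative coefficients, with $\Gamma(0)=1/A$ and $\Gamma(1)=1$. So $\Gamma$ is increasing and convex on $[0,1]$. Since $\xi$ is decreasing and convex, $\phi_t$ is non-decreasing and concave.

Write $Y=\sqrt\rho\,U+\sqrt{1-\rho}\,V$ and $Y'=\sqrt\rho\,U+\sqrt{1-\rho}\,V'$, with $U,V,V'$ independent and standard normal. Consider the event that $U_1,U_2$ are the two largest coordinates of $U$ and differ by at most $\sqrt{1-\rho}$. Its probability is at least a constant times $\sqrt{1-\rho}$. Independently, with constant probability, $V_1$ exceeds the other coordinates of $V$ by more than one, and $V'_2$ does the same in $V'$. On both events $\arg\max Y=1$ and $\arg\max Y'=2$. As $1-t\xi(d)\ge\kappa d/(1+\kappa)$, the lower bound follows.

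The concave function $\phi_t(d)-d$ is thus positive for small $d>0$ and negative at $d=1$. It has one zero in $(0,1]$, where its slope is negative. Since $\phi_t$ is non-increasing in $t$, so is $d_t$. Uniqueness and the bound $d_t\ge d_1>0$ make $d_t$ continuous. Finally $t\xi(d_t)\le\xi(d_1)<1$, and $\Gamma$ is analytic on $(-1,1)$ with $\Gamma'>0$ on $(0,1)$. This gives the claims about $g$. ∎

We put
$$d_*=d_1,\qquad v=\ln g(1)=-\ln\bigl(1-\phi'(d_*)\bigr),\qquad \ln\Lambda\sim\mathcal N(-v/2,v).\tag{5}$$

An *admissible field* $G$ consists of independent centred Gaussian processes $(G_{ka}(\sigma))_{\sigma\in[A]^X}$, one for each $k\le X$ and $a\le A$. They have unit variances, and covariances $\rho_k$ which do not depend on $a$ and satisfy
$$|\rho_k(\sigma,\sigma')-\xi(d(\sigma,\sigma'))|\le X^{-3}.$$
A *fixed point* of $G$ is a rule with $\sigma_k=\arg\max_aG_{ka}(\sigma)$ for all $k$. Their number $N_G$ has mean exactly one. Limits in this subsection are as $X\to\infty$, along any sequence of admissible fields.

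Call a symmetric matrix $\tau$ *ultrametric* if it has entries in $[0,1]$, unit diagonal, and $\tau_{ij}\ge\min(\tau_{im},\tau_{mj})$ for all $i,j,m$. Then $\tau_{ij}=\int_0^1I_{\{\tau_{ij}>x\}}dx$, and each integrand is the matrix of an equivalence relation. So $\tau$ is positive semidefinite, and it is positive definite if its off-diagonal entries are less than one.

**Lemma 5.** *Fix an ultrametric $r\times r$ matrix $\tau$. Let $G^1,\dots,G^r$ be jointly Gaussian copies of $G$, independent across $(k,a)$, with*
$$\mathrm{Cov}\bigl(G^i_{ka}(\sigma),G^j_{ka}(\sigma')\bigr)=\tau_{ij}\rho_k(\sigma,\sigma').$$
*Count the tuples $(\sigma^1,\dots,\sigma^r)$ in which each $\sigma^i$ is a fixed point of $G^i$, and $\sigma^i\ne\sigma^j$ whenever $i\ne j$ and $\tau_{ij}=1$. The expected count tends to $\prod_{i<j}g(\tau_{ij})$.*

**Proof.** Constants in this proof may depend on $\tau$.

For a correlation matrix $Q$, take independent vectors $Y_1,\dots,Y_A\sim\mathcal N(0,Q)$ in $\mathbb R^r$. Let $\mathsf p(Q)$ be the law on $[A]^r$ of $(\arg\max_aY_a^i)_{i\le r}$. On positive definite matrices, $\mathsf p$ is smooth and has positive entries. In general,
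$$|\mathsf p(Q)-\mathsf p(Q')|\le C\|Q-Q'\|^{1/3}.\tag{6}$$
To see this, put $\eta=\|Q-Q'\|$ and couple the vectors using $\|Q^{1/2}-Q'^{1/2}\|\le\eta^{1/2}$. A maximiser can change only if a coordinate moves by more than $\eta^{1/3}$, or if two competing coordinates lie within $2\eta^{1/3}$. Each event has probability $O(\eta^{1/3})$.

The *type* $\nu$ of a tuple is the empirical law of its columns $(\sigma^1_k,\dots,\sigma^r_k)$. For any probability vector $\nu$ on $[A]^r$ define
$$D_{ij}(\nu)=\nu\{x:x_i\ne x_j\},\qquad Q(D)_{ij}=\tau_{ij}\xi(D_{ij}),\qquad \Phi(\nu)=\mathsf p\bigl(Q(D(\nu))\bigr).$$
The matrix $(1-D_{ij}(\nu))$ is positive semidefinite. By (2) and the Schur product theorem, $Q(D(\nu))$ is therefore a correlation matrix. The map $\Phi$ is continuous, and
$$D_{ij}(\Phi(\nu))=\phi_{\tau_{ij}}(D_{ij}(\nu)).\tag{7}$$

Let $D^*_{ij}=d_{\tau_{ij}}$ for $i\ne j$, and $D^*_{ii}=0$. The function $t\xi(d_t)$ is non-decreasing and less than one, so $Q(D^*)$ is ultrametric and positive definite. Put $\nu^*=\mathsf p(Q(D^*))$, so that $D(\nu^*)=D^*$. By (7) and Lemma 4, $\nu^*$ is the only fixed point of $\Phi$ for which $D_{ij}>0$ whenever $i\ne j$ and $\tau_{ij}=1$.

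Let $M(\nu;q)$ be the probability that $X$ independent samples from $q$ have type $\nu$. A permitted tuple of type $\nu$ is counted with probability
$$\prod_k\mathsf p(Q_k)(\sigma_k^1,\dots,\sigma_k^r),$$
where each $Q_k$ is within $O(X^{-3})$ of $Q(D(\nu))$.

*Types far from $\nu^*$.* By (6), $\mathsf p(Q_k)\le\Phi(\nu)+C/X$ entrywise. Let $q$ be the right side, normalised to sum to one. Then type $\nu$ contributes at most $C'M(\nu;q)$, and $q=\Phi(\nu)+O(1/X)$.

Choose $\underline d>0$ such that $\phi(d)\ge4d$ for $d\le\underline d$. Suppose that some pair $i\neq j$ with $\tau_{ij}=1$ has $d:=D_{ij}(\nu)\le\underline d$. The two rules are distinct, so $d\ge1/X$ and $\phi(d)\ge c_1X^{-1/2}$. Hence $D_{ij}(q)\ge\phi(d)/2\ge2d$ for large $X$, and Chernoff's bound gives $M(\nu;q)\le e^{-c_1\sqrt X/16}$.

Now fix $\zeta>0$. On the remaining types with $|\nu-\nu^*|\ge\zeta$, compactness bounds $|\nu-\Phi(\nu)|$ away from zero. By Hoeffding's inequality $M(\nu;q)$ is exponentially small there. Since there are polynomially many types, those with $|\nu-\nu^*|\ge\zeta$ contribute $o(1)$ in total.

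*Types near $\nu^*$.* Let $H$ be the derivative of $\Phi$ at $\nu^*$, acting on vectors with sum zero. It factors as $H=BL$, where $L$ is the linear map $\nu\mapsto(D_{ij})_{i<j}$ and $B$ is the derivative of $\mathsf p(Q(\cdot))$ at $D^*$. As in (7), $LB$ is diagonal, with entries $\phi'_{\tau_{ij}}(d_{\tau_{ij}})$. Therefore
$$\det(I-H)=\det(I-LB)=\prod_{i<j}g(\tau_{ij})^{-1}>0.$$

Take $\zeta$ small. On $|\nu-\nu^*|<\zeta$ all the rules are then distinct, $Q(D(\nu))$ is uniformly positive definite, and the entries of $\nu$ and $\Phi(\nu)$ are bounded below. Also $|\nu-\Phi(\nu)|\ge|\nu-\nu^*|/C$. By smoothness of $\mathsf p$, type $\nu$ contributes $(1+O(X^{-2}))M(\nu;\Phi(\nu))$. By Stirling's formula this equals
$$(1+O(1/X))\,(2\pi X)^{-(A^r-1)/2}\prod_x\nu_x^{-1/2}\;e^{-X\,\mathrm{KL}(\nu\|\Phi(\nu))}.$$

Write $\nu=\nu^*+z/\sqrt X$. Then $X\,\mathrm{KL}$ tends to $\frac12\sum_x((I-H)z)_x^2/\nu^*_x$, locally uniformly in $z$. By Pinsker's inequality it is at least $|z|^2/C$. The sum over types is thus a Riemann sum converging to a Gaussian integral. That integral would equal one if $H$ were zero, so a linear change of variables shows that it equals $1/\det(I-H)$. ∎

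The freedom to choose $\tau$ lets us identify the limit in small increments.

**Proposition 6.** *For every $j\ge0$, $\Pr(N_G=j)\to\mathrm E[e^{-\Lambda}\Lambda^j/j!]$.*

**Proof.** Realise $G$ as the value at time one of a Brownian motion, with filtration $(\mathcal F_t)$. Put $Z_t=\mathrm E(N_G|\mathcal F_t)$, so that $Z_0=1$. Define
$$Z_t^{(m)}=Z_t^m\quad(t<1),\qquad Z_1^{(m)}=N_G(N_G-1)\cdots(N_G-m+1).$$
Take $m$ copies of the Brownian motion which agree until time $t$ and then evolve independently. Then $Z_t^{(m)}$ is the conditional expectation, given $\mathcal F_t$, of the count in Lemma 5 for these copies.

Apply Lemma 5 to two such groups which separate at a time $s<1$. For $t,t'\in[s,1]$ this gives
$$\mathrm E\left[\mathrm E(Z_t^{(m)}|\mathcal F_s)\,\mathrm E(Z_{t'}^{(m')}|\mathcal F_s)\right]\to g(t)^{\binom m2}g(t')^{\binom{m'}2}g(s)^{mm'}.\tag{8}$$
Expanding the square and applying (8) to each of its three terms, we obtain
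$$\mathrm E(Z_t^{(m)}|\mathcal F_s)-\left(\frac{g(t)}{g(s)}\right)^{\binom m2}Z_s^m\to0\quad\text{in }L^2.\tag{9}$$

Since $\mathrm EZ_t^2\to g(t)$ for $t<1$, the continuous function $v_t=\ln g(t)$ is non-decreasing. Let $\Lambda_t=\exp(B_{v_t}-v_t/2)$, where $B$ is an independent standard Brownian motion. By (8), for $s\le t<1$ the joint moments of $(Z_s,Z_t)$ converge to those of $(\Lambda_s,\Lambda_t)$. In particular,
$$\lim\mathrm E(Z_t-Z_s)^4\le C(v_t-v_s)^2.\tag{10}$$

We next show that $Z_t\to\Lambda_t$ in law for each $t<1$, by Lindeberg's replacement argument. Let $h$ be bounded with three bounded derivatives, and put $h_s(z)=\mathrm Eh(z\Lambda_t/\Lambda_s)$ for $s\le t$. The first three derivatives of $h_s$ are bounded uniformly in $s$. For $s<s'\le t$,
$$\mathrm Eh_{s'}(Z_{s'})-\mathrm Eh_s(Z_s)=\mathrm Eh_{s'}(Z_{s'})-\mathrm Eh_{s'}(Z_s\Lambda_{s'}/\Lambda_s).$$
Expand both terms on the right about $Z_s$. The linear terms have mean zero. The difference of the quadratic terms tends to zero, by (9) with $m=2$. By (10), the remainders are at most $C(v_{s'}-v_s)^{3/2}$ in the limit. Summing over a partition of $[0,t]$ and then letting its mesh tend to zero gives $\mathrm Eh(Z_t)\to h_0(1)=\mathrm Eh(\Lambda_t)$.

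Finally, the Bonferroni inequalities state that, for every $n$,
$$\left|I_{\{N_G=j\}}-\sum_{i<n}\frac{(-1)^iZ_1^{(j+i)}}{j!\,i!}\right|\le\frac{Z_1^{(j+n)}}{j!\,n!}.$$
Let $\varphi:[0,\infty)\to[0,1]$ be continuous, equal to one on $[0,K]$ and zero beyond $K+1$. Multiply the inequality by $\varphi(Z_s)$ and take expectations. By Markov's inequality, inserting this factor changes $\Pr(N_G=j)$ by at most $1/K$. By (9) and the convergence of $Z_s$,
$$\lim_{s\uparrow1}\lim_{X\to\infty}\mathrm E\bigl[\varphi(Z_s)Z_1^{(m)}\bigr]=\mathrm E[\varphi(\Lambda)\Lambda^m].$$
Letting $n\to\infty$ and then $K\to\infty$ completes the proof. ∎

### 3.3 The number of stable rules

**Theorem 7.** *Let $S,X\to\infty$ with $X\le S^c$, where $c$ is as in Proposition 3, and let $\Lambda$ be as in (5). For every $\gamma\in[0,1)$ and $j\ge0$,*
$$\Pr(N=j)\to\mathrm E\left[e^{-\Lambda}\frac{\Lambda^j}{j!}\right].$$
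*In particular, with limiting probability $\mathrm Ee^{-\Lambda}\in(1/e,1)$, no stable rule exists and SARSA almost surely changes its policy infinitely often.*

**Proof.** Condition on transitions for which Proposition 3 holds, with $\Sigma$ the set of cell rules. Define
$$G_{ka}(\sigma)=\frac{\langle\psi_\sigma,R(\cdot,a)\rangle_k}{\|\psi_\sigma\|_k}.$$
Different pairs $(k,a)$ involve disjoint sets of rewards. By (4), the covariances are $\xi(d)+O(S^{-1/4})$, and $S^{-1/4}\le X^{-6}$. So $G$ is admissible for large $X$.

A chi-squared tail bound and a union bound over the $A^X$ rules show that, with high probability,
$$\max_\sigma\sum_{k,a}G_{ka}(\sigma)^2\le CX.\tag{11}$$

By (3) and (4), uniformly in all indices,
$$\bar P^\sigma(k'|k,a)=\frac{1+O(S^{-1/4})}X,\qquad \bar R^\sigma_{ka}=\ell_k^\sigma G_{ka}(\sigma),$$
where
$$\ell_k^\sigma=(1+o(1))\,\ell,\qquad \ell=\sqrt{\frac X{S(1-\chi(0))}}.$$
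Equations (1) and (11) give $\|\theta^\sigma\|_\infty\le C\ell\sqrt X$. Replacing $\bar P^\sigma$ by $1/X$ in (1) therefore causes an error of $O(\ell\sqrt XS^{-1/4})$. After this replacement the discounted term does not depend on $(k,a)$. Hence, for some number $V^\sigma$,
$$\theta^\sigma_{ka}=V^\sigma+\ell_k^\sigma\bigl(G_{ka}(\sigma)+e^\sigma_{ka}\bigr),\qquad|e^\sigma_{ka}|\le C\sqrt XS^{-1/4}<\tfrac12X^{-2}.\tag{12}$$

It follows that being stable and being a fixed point of $G$ are equivalent for $\sigma$, unless
$$\min_k\Bigl(G_{k\sigma_k}(\sigma)-\max_{a\ne\sigma_k}G_{ka}(\sigma)\Bigr)\in[-X^{-2},X^{-2}].$$
The $X$ terms in the minimum are independent, and each exceeds $x$ with probability $1/A+O(|x|)$. So the expected number of exceptional rules is at most
$$(1+CX^{-2})^X-(1-CX^{-2})^X=O(1/X).$$
Thus $N=N_G$ with high probability.

Proposition 6 applies along every sequence of admissible fields, so we may average over the transitions. As $\mathrm E\Lambda=1$ and $v>0$, Jensen's inequality gives $\mathrm Ee^{-\Lambda}>1/e$. The last assertion follows from Lemma 2. ∎

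Gaussian rewards are not needed if the limits are taken in turn. Let the rewards be independent with any fixed law of finite, positive variance. We may standardise them, since this does not affect stability. For fixed $X$, Proposition 3 gives $\max_s\psi_\sigma(s)/\|\psi_\sigma\|_k\to0$. By the Lindeberg central limit theorem, $G$ converges to the admissible field with covariance exactly $\xi(d)$, and the errors in (12) vanish in probability. Ties have probability zero in the limit. Theorem 7 therefore holds when $S\to\infty$ first and $X\to\infty$ second.

### 3.4 The size and cost of the oscillation

Theorem 7 does not say how many cells keep changing, or whether a stable rule is found when one exists. We examine this for *approximate policy iteration*, in which each policy is evaluated fully before it is replaced. Start from a deterministic cell rule $\sigma^0$, and let $\sigma^{t+1}$ be greedy for $\theta^{\sigma^t}$.

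The average reward of a rule is $J(\sigma)=\sum_{s,a}\psi_\sigma(s)\pi_\sigma(a|s)R(s,a)$. Let $m_A$ be the expected maximum of $A$ independent standard normal variables, and define
$$J_*=(1-\epsilon)\,m_A\,\ell,\qquad \delta_0=1-1/A,\qquad\delta_{t+1}=\phi(\delta_t).$$
By Lemma 4, $\delta_t$ decreases to $d_*>0$.

**Theorem 8.** *There exists $c'=c'(A,w,\epsilon)>0$ such that the following holds with high probability when $X\to\infty$, $X\le S^{c'}$ and $n=o(X)$. Every stable rule has average reward $(1+o(1))J_*$, whereas, uniformly over $0\le t\le n$,*
$$d(\sigma^t,\sigma^{t+1})=\delta_t+o(1),\qquad J(\sigma^{t+1})=\bigl(\xi(\delta_t)+o(1)\bigr)J_*.$$

**Proof.** Take $c'\le c$ and condition on the transitions as before. By (4) and (11), uniformly in $\sigma$,
$$\frac{J(\sigma)}\ell=\frac1X\sum_k\Bigl((1-\epsilon)G_{k\sigma_k}(\sigma)+\frac\epsilon A\sum_aG_{ka}(\sigma)\Bigr)+o(1).\tag{13}$$
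Given that $\sigma$ is a fixed point, the summands are independent, with mean $(1-\epsilon)m_A$ and bounded variance. By Chebyshev's inequality, the expected number of fixed points whose average deviates by more than $X^{-1/3}$ is $O(X^{-1/3})$. This proves the first claim.

For the second, relabel the actions in each cell so that $\sigma^0\equiv1$. In cell $k$, apply the Gram–Schmidt procedure to the restrictions of $\psi_{\sigma^0},\dots,\psi_{\sigma^{n+1}}$. If a vector depends on the earlier ones, add a new direction by some fixed convention. Let $U_{ka}\in\mathbb R^{n+2}$ list the coordinates of $R(\cdot,a)$ along these directions.

By (1), $\sigma^{t+1}$ is determined by $\sigma^t$ and $G(\sigma^t)$. Each direction is thus determined by earlier coordinates, so all entries of $U$ are independent and standard normal. Furthermore
$$G_{ka}(\sigma^t)=\langle y_k^t,U_{ka}\rangle,$$
where the $y_k^t$ are the rows of a Cholesky factor of $(\rho_k(\sigma^i,\sigma^j))_{i,j}$.

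Intersections of $2A$ half-spaces in $\mathbb R^{A(n+2)}$ have VC dimension $O(n+2)=o(X)$. The inequality of Vapnik and Chervonenkis (1971) therefore gives, with high probability:

**(U)** Uniformly over unit vectors $y,y'$, the empirical distribution function of $(\langle y,U_{ka}\rangle,\langle y',U_{ka}\rangle)_{a\le A}$ over $k\le X$ is within $o(1)$ of that of $(Y,Y')$ with $\rho=\langle y,y'\rangle$.

We may also assume that $|U_{ka}|\le X$ for all $k$ and $a$.

Choose $d'\in(0,d_*)$ with $\phi'(d')<1$, and note that $\phi(d')>d'$. Suppose inductively that $\sigma^0,\dots,\sigma^t$ are at mutual distance at least $d'$. Let $Q=(\xi(d(\sigma^i,\sigma^j)))_{i,j\le t}$.

Each term of (2) contributes a positive semidefinite matrix to $Q$. For $m=\lceil\ln(2X)/d'\rceil$, the matrix with entries $(1-d(\sigma^i,\sigma^j))^m$ has off-diagonal entries at most $1/(2X)$, so its eigenvalues are at least $1/2$. Hence $\|Q^{-1}\|\le X^K$ for some $K=K(A,w,\epsilon)$.

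Differentiating the Cholesky identity $Q=LL^\top$ gives $\|dL\|_F\le\|L\|\,\|Q^{-1}\|\,\|dQ\|_F$. Recall that $\rho_k=\xi+O(S^{-1/4})$, and take $c'<1/(4K+24)$. Integrating along the segment between the two matrices shows that the rows $y^i$ of $L$ satisfy
$$|y^i-y^i_k|\le CX^{K+2}S^{-1/4}\le X^{-3}.$$
Thus both $G_{ka}(\sigma^i)$ and $G_{ka}(\sigma^i)+e^{\sigma^i}_{ka}$ lie within $2X^{-2}$ of $\langle y^i,U_{ka}\rangle$.

Now use (12), (U) and the continuous mapping theorem. For $j\le t$ and $i<j$ we obtain
$$d(\sigma^0,\sigma^{j+1})=\delta_0+o(1),\qquad d(\sigma^{i+1},\sigma^{j+1})=\phi\bigl(d(\sigma^i,\sigma^j)\bigr)+o(1).$$
The errors are uniform in $i,j,t$, because (U) is uniform and $\rho$ ranges over a compact set. These distances exceed $d'$, so the induction continues. Since $\phi$ is a contraction on $[d',1]$, the errors do not accumulate, and $d(\sigma^t,\sigma^{t+1})=\delta_t+o(1)$.

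Lastly apply (U) to $(y^t,y^{t+1})$ in (13), with uniform integrability supplied by (11). As $\mathrm E\,Y'_{\arg\max Y}=\rho\,m_A$, the formula for $J(\sigma^{t+1})$ follows. ∎

After a short transient, and throughout the range of the theorem, each update therefore changes about a fraction $d_*$ of the cells. The agent earns about $\xi(d_*)$ times what a stable rule would earn.

### 3.5 Application to some specific examples

**Example 9.** Take $A=2$ and $b=1$, so that $\kappa=2\beta/(1-\beta)$ and $\Gamma(\rho)=1-\arccos(\rho)/\pi$. Then $\alpha=\pi d_*$ is the root in $(0,\pi/2)$ of $\sec\alpha=1+\kappa\alpha/\pi$, and
$$v=-\ln\left(1-\frac{\cos\alpha\,\tan(\alpha/2)}{\alpha}\right).$$

As $\epsilon$ rises from $0$ to $1$, $\kappa$ falls from $\infty$ to $0$, and $\alpha$ falls from $\pi/2$ to $0$. The logarithmic derivative of the fraction above is
$$\csc\alpha-\frac1\alpha-\tan\alpha<\tan\frac\alpha2-\tan\alpha<0.$$
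So $v$ rises from $0$ to $\ln2$. By Jensen's inequality $\mathrm Ee^{-\Lambda}$ increases with $v$. More exploration thus makes a stable rule *less* likely to exist, although it also makes the oscillation smaller. Table 1 gives values of the formulae.

| $\epsilon$ | $\to0$ | $0.01$ | $0.1$ | $0.5$ | $\to1$ |
|---|---|---|---|---|---|
| Probability of no stable rule | 0.368 | 0.370 | 0.392 | 0.467 | 0.475 |
| Fraction of cells changed, $d_*$ | 0.5 | 0.494 | 0.431 | 0.126 | 0 |
| Fraction of reward retained, $\xi(d_*)$ | 0 | 0.020 | 0.214 | 0.922 | 1 |

*Table 1: Limiting values for two actions and deterministic transitions.*

We turn to PASA, with the settings used in the experiments of Barker and Ras. The algorithm starts from $X/2$ base cells, which we take to be equal, and halves a cell $X/2$ times. It keeps an existing split if that cell's visit frequency is at least $0.9$ times the largest among the non-singleton cells available at that stage. A *rest point* consists of a partition and a rule $\sigma$, such that $\sigma$ is stable for the partition and the partition arises from splits which all pass this test under $\psi_\sigma$.

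**Corollary 10.** *Under the conditions of Theorem 7, the number of rest points has the same limit law as $N$.*

**Proof.** Let $\mathcal X_1,\dots,\mathcal X_X$ be the halves of the base cells. Let $\Sigma$ consist of the rules which are constant on the cells of some partition that PASA can produce. Then $|\Sigma|\le X^{X/2}A^X\le S^{2X}$, so Proposition 3 applies.

By (3), every $\sigma\in\Sigma$ gives mass $(1+o(1))/X$ to each half and $(2+o(1))/X$ to each base cell. A split can pass the test only if it divides a base cell which is still whole. The partition in any rest point is therefore $\mathcal X_1,\dots,\mathcal X_X$. Conversely, this partition passes the test for every $\sigma\in\Sigma$. So with high probability the number of rest points equals $N$. ∎

## 4. Conclusion

When cells are large, the absence of a stable policy is a common property of random environments, and we have found its limiting probability exactly. The cause is the dependence of visit frequencies on the policy. Bootstrapping plays no part in the limit, since the law is the same for $\gamma=0$. Adapting the cells with PASA does not change the law in this regime.

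The results have three limitations. First, our exponent $c$ is small, and average rewards in this range are of order $\sqrt{X/S}$. The experiments of Barker and Ras use $X$ of order $\sqrt S$, sparse rewards and constant step sizes, and are not covered. Second, the absence of a stable rule prevents the policy from converging, but the weights might still converge to a point at which actions tie. Third, Theorem 8 concerns fully evaluated policies and $o(X)$ updates. It would be interesting to know how many cells are needed before the law changes, and how long on-line SARSA takes to reach a stable rule when there is one.

## Appendix A. Proof of Proposition 3

Call $e=(a,j)$ a *slot*. Under $\sigma$, the agent in state $s$ chooses slot $e$ with probability $q_\sigma(e|s)=\pi_\sigma(a|s)w_j$, which is at most $p:=1-\epsilon+\epsilon/A<1$. Let $u$ be the uniform distribution on states, and put
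$$T=\lceil\ln^2S\rceil,\qquad W=XT^4,\qquad u_\sigma=uP_\sigma^T.$$
Note that $p^T$ decays faster than any power of $S$. We take $S$ large throughout.

We generate walks one after another, revealing $f(s,e)$ when it is first needed. A *draw* is a uniform sample of a state, made either for this purpose or to choose a starting state. A draw is a *repeat* if it returns a state seen before. Among $O(T)$ draws, the probability of at least one repeat is $O(T^2/S)$, and of at least two is $O(T^4/S^2)$.

The edges revealed by non-repeats form a directed forest. If one further edge is added, a walk is determined by its endpoints and by how often it uses that edge. This gives:

**(P)** If there has been at most one repeat, at most $m+1$ revealed walks of length $m$ join two given states.

### A.1 Two walks

Generate $x_0,\dots,x_T$ under $\sigma$, with $x_0$ uniform, and then $y_0,\dots,y_T$ under $\sigma'$. Either $y_0$ is an independent draw or $y_0=x_0$. Writing $\chi=\chi(d(\sigma,\sigma'))$, we claim that in both cases
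$$\Pr(x_T=y_T\in\mathcal X_k)=\frac1{SX(1-\chi)}+O(T^4/S^2).\tag{14}$$

For $1\le j\le T$, let $E_j$ be the event that:

* $x_T\in\mathcal X_k$;
* the only repeat is the draw of $y_j$, which returns $x_j$; and
* from then on $y$ chooses the same slots $e_j,\dots,e_{T-1}$ as $x$.

Let $B_j$ be the event that $y_j$ is a draw and no repeat precedes it. Then
$$\Pr(E_j)=\frac1S\,\mathrm E\Bigl[I_{B_j}I_{\{x_T\in\mathcal X_k\}}\prod_{i=j}^{T-1}q_{\sigma'}(e_i|x_i)\Bigr].$$
In the absence of repeats, $B_j$ fails only if $y_0=x_0$ and $y$ copies the first $j$ slots of $x$. So $\Pr(B_j^c)\le O(T^2/S)+p^j$, while the product is at most $p^{T-j}$. Until the first repeat, the $x_i$ coincide with independent uniform samples. Hence
$$\Pr(E_j)=\frac{\chi^{T-j}}{SX}+O(T^2/S^2).$$
The events $E_j$ are disjoint, and their probabilities sum to the right side of (14).

It remains to consider the other ways of having $x_T=y_T\in\mathcal X_k$ with at most one repeat. By (P), those in which $y$ makes no draw after time zero have probability at most $(T+1)p^T$.

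Otherwise let $y_j$, with $j\ge1$, be the last draw of $y$. It must be a repeat, since a new state would either force another draw or differ from $x_T$. It is then the only repeat. So $x$ and $y_0,\dots,y_{j-1}$ are self-avoiding, and share at most an initial segment.

Give each state on these two paths its time index as a *level*. Every revealed edge raises the level by one, except possibly the edge drawn at $y_j$. That edge changes the level by $1+i-j$, where $i$ is the level of $y_j$. The walk $y$ uses it at least once, and goes from level $0$ to level $T$ in $T$ steps. Therefore $i=j$, which means that $y_j=x_j$. From there the only revealed edges are those of $x$, so $E_j$ occurs. This proves (14).

Now define
$$F_0=\frac1S\sum_s\|P_\sigma^T(s,\cdot)-u_\sigma\|_1,\qquad F_1=\langle u_\sigma,P(\mathcal X_{k'}|\cdot,a)\rangle_k,\qquad F_2=S\langle u_\sigma,u_{\sigma'}\rangle_k.$$
By the Cauchy–Schwarz inequality,
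$$F_0^2\le S\Bigl(\frac1S\sum_s\|P_\sigma^T(s,\cdot)\|_2^2-\|u_\sigma\|_2^2\Bigr).$$
The means of the two terms in brackets are the two cases of (14), with $\sigma'=\sigma$, summed over $k$. The mean of $F_1$ is a probability for one walk of length $T+1$, and the mean of $F_2$ is given by (14). We obtain
$$\mathrm EF_0=O(\sqrt{W/S}),\quad \mathrm EF_1=\frac1{X^2}+O(T^2/S),\quad \mathrm EF_2=\frac1{X(1-\chi)}+O(T^4/S).\tag{15}$$

### A.2 No state is visited too often

Let $\mathcal G$ be the event that $uP_\sigma^j(s)\le W/S$ for all $\sigma\in\Sigma$, all $s$ and all $j\le T$. Put $r=XT$.

The $r$th moment of $uP_\sigma^j(s)$ is the probability that $r$ walks of length $j$, with independent uniform starts, all end at $s$. Before each walk, let $U$ consist of $s$ and all states seen so far, so that $|U|\le r(T+1)$. No edge leaving a state outside $U$ has been revealed, so the walk's first visit to $U$ must be a draw. Its conditional probability of ending at $s$ is therefore at most $r(T+1)^2/S$, which is at most $W/(eS)$. Markov's inequality and a union bound give
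$$\Pr(\mathcal G^c)\le S^{2X+1}(T+1)e^{-XT}=O(S^{-10}).$$

We need a similar bound from fixed starting states. Let $h=\lfloor\frac15\log_{Ab}S\rfloor$. Let $\mathcal T$ be the event that, from every state, breadth-first exploration to depth $h$ meets at most one repeat. Each exploration makes at most $2S^{1/5}$ draws, so $\Pr(\mathcal T^c)=O(S^{-1/5})$.

On $\mathcal T$, (P) gives
$$P_\sigma^h(s,s')\le(h+1)p^h\le S^{-2c_0}$$
for all $\sigma,s,s'$, where $c_0=c_0(A,w,\epsilon)>0$. Consequently a walk remains for $T$ steps in a given set of at most $S^{c_0}$ states with probability at most $S^{-c_0\lfloor T/h\rfloor}\le1/S$. We take
$$c=\min(c_0/2,\,1/25),$$
so that $r(T+1)\le S^{c_0}$.

Repeat the moment calculation for walks of length $T$ from a state $s_0$, now including $s_0$ in $U$. Suppose that the part of $f$ revealed so far has an extension lying in $\mathcal T$. The probability that the next walk makes no draw depends only on the revealed part. Such a walk stays in $U$, so computing in the extension bounds this probability by $1/S$. If the walk does make a draw and ends at $s$, then one of its draws lands in $U$. Hence
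$$\mathrm E\bigl[I_{\mathcal T}\,P^T_\sigma(s_0,s)^r\bigr]\le\left(\frac{1+r(T+1)^2}S\right)^r\le\left(\frac W{eS}\right)^r.$$
By Markov's inequality and a union bound, with high probability,
$$P^T_\sigma(s_0,s)\le W/S\quad\text{for all }\sigma\in\Sigma\text{ and all }s_0,s.\tag{16}$$

### A.3 Concentration

Suppose that $f,\tilde f\in\mathcal G$ differ in $m$ entries. Couple their walks from a uniform start, so that they agree until one of the affected states is visited. This happens by time $T$ with probability at most $\Delta=2TWm/S$.

It follows that $u_\sigma$ changes by at most $2\Delta$ in $\ell^1$, as does the average row of $P^T_\sigma$. So $F_0$, $F_1$ and $F_2$ change by at most $4\Delta$, $\Delta$ and $4W\Delta$ respectively. Each is therefore Lipschitz on $\mathcal G$ for the Hamming distance $d_H$, with constant $L=8TW^2/S$. Each takes values in $[0,S]$.

For each such $F$ define
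$$\hat F(f)=\min\Bigl(S,\ \min_{\tilde f\in\mathcal G}\bigl(F(\tilde f)+L\,d_H(f,\tilde f)\bigr)\Bigr).$$
This function is $L$-Lipschitz everywhere and agrees with $F$ on $\mathcal G$. Its mean differs from $\mathrm EF$ by $O(S^{-9})$.

An $L$-Lipschitz function of $M$ independent variables deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/(ML^2)}$ (McDiarmid, 1989). With $M=AbS$ and $x=W^3/\sqrt S$, this bound is $2\exp(-X^2T^6/(32Ab))$. There are only $O(X^2S^{4X})$ functions $F$ to consider. With high probability, therefore, all of them lie within $O(W^3/\sqrt S)$ of their main terms in (15), the main term for $F_0$ being zero.

### A.4 Passing to the stationary distribution

Any probability vector $\nu$ with entries at most $W/S$ satisfies
$$\|\nu P^T_\sigma-u_\sigma\|_1\le WF_0=O(W^4/\sqrt S).\tag{17}$$
By (16) this applies to each row of $P_\sigma^T$. So any two rows of $P_\sigma^{2T}$ are within $o(1)$ of each other in $\ell^1$. The chain thus has a single recurrent class, which is aperiodic.

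Its stationary distribution satisfies $\psi_\sigma=\psi_\sigma P_\sigma^T\le W/S\le S^{-3/4}$ entrywise, so (17) also applies with $\nu=\psi_\sigma$. Replacing $u_\sigma,u_{\sigma'}$ by $\psi_\sigma,\psi_{\sigma'}$ therefore changes $F_1$ by $O(W^4/\sqrt S)$ and $F_2$ by $O(W^5/\sqrt S)$.

After multiplying by $X^2$ and $X$ respectively, all errors are $O(W^6/\sqrt S)$. This is $o(S^{-1/4})$ because $X\le S^{1/25}$, which proves (3) and (4). Finally, (3) shows that every cell has positive stationary mass, so every rule in $\Sigma$ is regular. ∎
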